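# Tuned Rates Without Tuning: A Model-Based Method for Smooth Nonnegative Convex Losses and Their CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best step size for the stochastic prox-linear method depends on the distance to a solution. For general convex Lipschitz losses, adapting to this distance provably costs a logarithmic factor. We show that it costs only a universal constant for nonnegative convex losses with $\|\nabla\ell\|\le H\sqrt\ell$. This class contains every smooth nonnegative convex loss. Given only $H$, and using one loss value and one subgradient per round, our method satisfies

$$\sqrt{\textstyle\sum_t\ell_t(\theta_t)}\le\sqrt{\textstyle\sum_t\ell_t(u)}+C\Big(H\|u-\theta_0\|+\sqrt{\max\nolimits_t\ell_t(\theta_0)}\Big)$$

for all comparators $u$ and all horizons. If $H$ is also unknown, the bound holds outside a logarithmic number of rounds. Given $H$ and a bound on the initial objective, we obtain a corresponding guarantee in expectation for the Conditional Value-at-Risk (CVaR), with effective sample size $(1-\beta)T$. Lower bounds show that the distance term is optimal and that the initial-loss term cannot be removed.

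## 1 Introduction

A model $\theta\in\mathbb R^d$ is usually trained by minimizing an expected loss. When rare large losses matter, one minimizes instead the CVaR, which averages the worst $1-\beta$ fraction of the losses. Stochastic methods for either objective need a step size, and this is usually found by a grid search.

Meng and Gower (2023) developed a stochastic prox-linear method for CVaR, called SPL$_+$, to make this search easier. They scale its step sizes by the initial loss so that the units are consistent. On the squared and logistic losses, they observe that it tolerates a wide range of step sizes. However, one constant still has to be searched for. Their theorem also assumes Lipschitz losses, which excludes the squared loss, and its best step sizes depend on the distance to a solution.

We ask whether the search can be removed at no cost in the rate, for smooth losses that need not be Lipschitz. We prove the following for nonnegative convex losses with $\|\nabla\ell\|\le H\sqrt\ell$.

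1. **Arbitrary loss sequences (Theorem 1).** One method matches the bound of the prox-linear method tuned in hindsight, up to a universal constant and an additive term given by the largest initial loss. It does not know the distance, the optimal loss, the loss scale or the horizon. With $H$ as input, the bound covers all rounds. With no input besides $\theta_0$, it covers all but logarithmically many.

2. **CVaR (Theorem 2).** Given $H$ and an upper bound $\ell_0$ on the initial CVaR, the expected excess risk over any $u$ is
$$O\left(\sqrt{\frac{S\cdot\mathrm{CVaR}_\beta(u)}{(1-\beta)T}}+\frac{S}{(1-\beta)T}\right),\qquad S=H^2\|u-\theta_0\|^2+\ell_0+\mathbb E\max_{t\le T}\ell(\theta_0;z_t).$$

3. **Lower bounds (Theorem 3).** The distance term is necessary even when the distance is known. Shrinking the initial-loss term forces a logarithmic factor back into the distance term.

These results concern rates. The universal constants are large, and we report no experiments.

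### 1.1 Background

Truncated and prox-linear models were analyzed by Asi and Duchi (2019) and Davis and Drusvyatskiy (2019). Tuned bounds that improve when the optimal loss is small are due to Cesa-Bianchi, Long and Warmuth (1996) for least squares, and to Srebro, Sridharan and Tewari (2010) for smooth losses. Auer, Cesa-Bianchi and Gentile (2002) adapt to the optimal loss when the distance is known. For the CVaR of Lipschitz losses on a domain of known size, Levy et al. (2020) obtain the optimal dependence on $1-\beta$ up to logarithms.

Parameter-free methods adapt to the distance at a logarithmic cost. This cost is necessary for linear losses (Streeter and McMahan, 2012) and for the expected error in stochastic convex optimization (Carmon and Hinder, 2024). Logarithms also appear in the parameter-free bounds for smooth losses of Orabona (2014), Jacobsen and Cutkosky (2023) and Zhao et al. (2026). Chen, Cutkosky and Orabona (2022) combine parameter-free methods with truncated models, and their worst-case bound retains the logarithm.

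Lawrence et al. (2025) avoid this cost in high-probability sample complexity for Lipschitz losses, by solving a regularized empirical problem. Kreisler, Carmon and Hinder (2026) use clipping to obtain near-optimal rates with an unknown distance and Lipschitz constant.

The closest bound in form is due to Vovk (2006). It has no logarithm, but it is specific to the squared loss with a known label range. Its predictions are made after seeing the features and need not come from a parameter chosen beforehand. Mayo, Hadiji and van Erven (2022) study scale-free prediction of this kind for the squared and logarithmic losses. To our knowledge, no such bound was known for general smooth nonnegative convex losses.

Our construction uses several existing ideas:

- combining learners of different scales (Foster et al., 2017; Chen, Luo and Wei, 2021);
- sharing one gradient among learners (van Erven and Koolen, 2016);
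- polynomial weights (Cesa-Bianchi and Lugosi, 2006) and implicit normalization (Audibert and Bubeck, 2009);
- clipping at a running maximum (Cutkosky, 2019).

The new step is Lemma 1. It shows that, on a shared truncated model, infinitely many scales can be combined with no charge for the choice of scale.

## 2 Problem setup

We write $x_+=\max\{x,0\}$. The letter $C$ denotes a universal constant that may change between displays.

**Assumption 1.** Each loss $\ell:\mathbb R^d\to[0,\infty)$ is convex, and $\|v\|\le H\sqrt{\ell(\theta)}$ for all $\theta$ and all $v\in\partial\ell(\theta)$.

A nonnegative convex loss with $\Lambda$-Lipschitz gradient satisfies this with $H^2=2\Lambda$. Indeed,
$$0\le\ell(\theta-v/\Lambda)\le\ell(\theta)-\|v\|^2/(2\Lambda).$$
A finite maximum of such losses satisfies it too. The condition says that $\sqrt\ell$ is Lipschitz, as in Zhou et al. (2023).

In the *online* setting, the method chooses $\theta_t$ and then observes the value and one subgradient of an arbitrary loss $\ell_t$ at $\theta_t$.

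In the *stochastic* setting, $\ell_t=\ell(\cdot\,;z_t)$ for i.i.d. samples $z_t$, and $\mathbb E\,\ell(\theta_0;z)<\infty$. For $\beta\in[0,1)$, put $q=1-\beta$ and $n=qT$. We use the formula of Rockafellar and Uryasev (2000),

$$R(\theta):=\mathrm{CVaR}_\beta(\theta)=\min_{\alpha\in\mathbb R}\Big\{\alpha+\tfrac1q\,\mathbb E\big(\ell(\theta;z)-\alpha\big)_+\Big\}.\tag{1}$$

The function $R$ is convex. Since the losses are nonnegative, the minimum in (1) is attained at some $\alpha\in[0,R(\theta)]$.

## 3 The tuned prox-linear method

Let $m$ be the positive part of an affine function with gradient $v$. The proximal step on $m$ with step size $\lambda$ has the closed form (Asi and Duchi, 2019; Meng and Gower, 2023)

$$y^+=\arg\min_x\Big\{m(x)+\frac{\|x-y\|^2}{2\lambda}\Big\}=y-\min\Big\{\lambda,\frac{m(y)}{\|v\|^2}\Big\}v,\tag{2}$$

with $y^+=y$ if $v=0$. The objective in (2) is strongly convex, and $m(y)\le m(y^+)+\|v\|\,\|y^+-y\|$. Together these give, for every $u$,

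$$m(y)-m(u)\le\frac{\|y-u\|^2-\|y^+-u\|^2}{2\lambda}+\frac\lambda2\|v\|^2.\tag{3}$$

Apply this step to the truncated linearization of each loss, and write $D=\|u-\theta_0\|$. Summing (3) under Assumption 1 yields
$$\Big(1-\frac{\lambda H^2}{2}\Big)\sum_t\ell_t(\theta_t)\le\sum_t\ell_t(u)+\frac{D^2}{2\lambda}.$$
The best $\lambda$ gives

$$\sqrt{\textstyle\sum_t\ell_t(\theta_t)}\le\sqrt{\textstyle\sum_t\ell_t(u)}+HD.\tag{4}$$

This is our benchmark. Its step size depends on both $D$ and $\sum_t\ell_t(u)$.

One could run a copy of the method for each guess of $D$ and combine the copies by exponential weights. A distant copy can suffer losses of order $H^2D^2$, so it must start with a small weight. In the standard analysis, recovering from that weight multiplies $HD$ in (4) by the square root of a logarithm. We avoid this factor by changing both the losses charged to the copies and the weights.

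## 4 The mixed prox-linear method

### 4.1 One model for all step sizes

We keep copies $y_j$, $j\ge0$, and query the loss only at their weighted average $\theta_t$. Every copy is trained and scored on the truncated model built at $\theta_t$. The slope of this model is controlled by the position of $\theta_t$. A distant copy is therefore charged a loss that grows only linearly with its distance.

The method maintains an estimate $h$ of $H$ and an estimate $B$ of the largest initial loss. Let $\sigma_0^2$ be the first positive value taken by $B$, and set
$$\sigma_j=2^j\sigma_0,\qquad J=\{j\ge0:\sigma_j^2\ge B\}.$$
Copy $j$ stays in the ball $\{y:h\|y-\theta_0\|\le\sigma_j\}$. Copies outside $J$ are discarded.

### 4.2 Weights with consistent units

Let $L_j$ be the cumulative model loss of copy $j$. Let $L$ be the sum over rounds of the weighted average of these losses. With $K=10^4$, define for $j\in J$

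$$w_j=\sigma_j\Big(\sqrt L+\sqrt{\sigma_j^2+L_j}\Big),\qquad p_j=\left(\frac{(\tau-L_j-w_j)_+}{Kw_j}\right)^3,\tag{5}$$

where $\tau$ is the unique number for which $\sum_{j\in J}p_j=1$. Since $w_j\ge\sigma_j^2$, only finitely many weights are positive.

The quantities $\sigma_j^2$, $w_j$ and $\tau$ have the units of the loss, so the weights have no units.

### 4.3 Closed form update

> **Algorithm 1: mixed prox-linear method**
>
> **Input:** $\theta_0$, and optionally $h_0\ge0$ (default $0$).
>
> **Initialize:** $h=h_0$, $B=L=0$, and $y_j=\theta_0$, $L_j=0$ for all $j$.
>
> For $t=1,2,\dots$:
>
> 1. If $B=0$, set $\theta_t=\theta_0$. Otherwise set $\theta_t=\sum_{j\in J}p_jy_j$, using (5).
> 2. Observe $\ell=\ell_t(\theta_t)$ and $v_t\in\partial\ell_t(\theta_t)$. Take $v_t=0$ if $\ell=0$.
> 3. If $\|v_t\|>h\sqrt\ell$, this is a *reset round*. Set $h\leftarrow2\|v_t\|/\sqrt\ell$, set all $y_j\leftarrow\theta_0$, and go to the next round.
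> 4. Set $\Delta=(\ell+\langle v_t,\theta_0-\theta_t\rangle-B)_+$.
> 5. If $\Delta<\ell/2$, this is a *regular round*:
>    - Form $m_t(y)=(\ell-\Delta+\langle v_t,y-\theta_t\rangle)_+$ and $c_j=m_t(y_j)$.
>    - Set $L_j\leftarrow L_j+c_j$ and $L\leftarrow L+\sum_jp_jc_j$.
>    - If $v_t\ne0$, move each $y_j$ by (2) with step size $\lambda_j=h^{-2}\min\{1,\sigma_j/\sqrt L\}$. Then project it onto its ball.
> 6. Set $B\leftarrow B+\Delta$.

With $h_0=0$, the method is unaffected by a change in the units of the loss or of $\theta$.

Only $O(\log(t+1))$ distinct copies need to be stored at round $t$ (Appendix B). A round therefore costs one oracle call, $O(d\log(t+1))$ arithmetic operations, and the solution of one scalar equation for $\tau$.

### 4.4 Solving the CVaR problem

For CVaR, we pass to Algorithm 1 only the samples whose loss exceeds a threshold $\alpha_t$. As in SPL$_+$, the threshold has its own step size, scaled by the initial loss.

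> **Algorithm 2: mixed prox-linear method for CVaR**
>
> **Input:** $\theta_0$, $\beta$, $H$, and a positive number $\ell_0\ge R(\theta_0)$.
>
> **Initialize:** $A=2\ell_0$ and $Z_0=Y_0=0$. Start Algorithm 1 with $h_0=H$.
>
> For $t=1,2,\dots$:
>
> 1. Let $\theta_t$ be the point currently proposed by Algorithm 1.
> 2. Set $\eta_t=\sqrt{A/(A+Y_{t-1})}$ and $\alpha_t=A\min\{1,e^{\eta_tZ_{t-1}}\}$.
> 3. Sample $z_t$ and set $a_t=\mathbf 1\{\ell(\theta_t;z_t)>\alpha_t\}$.
> 4. If $a_t=1$, complete one round of Algorithm 1 on $\ell(\cdot\,;z_t)$.
> 5. Set $Z_t=Z_{t-1}+a_t-q$ and $Y_t=Y_{t-1}+(a_t-q)^2\alpha_t$.
>
> At any time $T$, return $\bar\theta_T=\frac1T\sum_{t\le T}\theta_t$.

## 5 Convergence theory

Throughout, $B_T=\max_{t\le T}\ell_t(\theta_0)$.

**Theorem 1 (Arbitrary loss sequences).** *Run Algorithm 1 on any sequence of nonnegative convex losses. Let $H\ge h_0$ satisfy $\|v_t\|\le H\sqrt{\ell_t(\theta_t)}$ for all $t\le T$. Let $I$ be the set of rounds $t\le T$ that are not reset rounds. Then, for every $u\in\mathbb R^d$,*

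$$\sqrt{\sum_{t\in I}\ell_t(\theta_t)}\le\sqrt{\sum_{t\in I}\ell_t(u)}+C\Big(H\|u-\theta_0\|+\sqrt{B_T}\Big).\tag{6}$$

*If $h_0=H$, there are no reset rounds. If resets occur, there are at most $1+\log_2(H/H_1)$ of them, where $H_1$ is the value of $\|v_t\|/\sqrt{\ell_t(\theta_t)}$ at the first one.*

The main step in the proof is the following lemma.

**Lemma 1 (Combining the scales).** *Once $B>0$, after every round and for every $j\in J$,*
$$L\le L_j+K\sigma_j\Big(\sqrt L+\sqrt{\sigma_j^2+L_j}\Big).$$

The constant does not depend on $j$. To see why this is possible, let $X=\sum_jp_j\sigma_j$ be the scale at which the method currently operates. The offsets $w_j$ in (5) earn a surplus of order $X$ times the increase in $\sqrt L$.

For a copy with $\sigma_j\gg X$, the cubic weights and the shared model leave an unpaid second-order error that decays like $X/\sigma_j$. For a copy with $\sigma_j\ll X$, the error decays like $(\sigma_j/X)^{1/3}$. Both series are geometric, and the surplus pays for them. Appendix A proves the lemma, and Appendix B proves Theorem 1.

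**Unknown $H$.** Without information about $H$, some rounds must be excluded. As soon as a method leaves $\theta_0$, the loss $M\|\theta-\theta_0\|^2$ with large $M$ violates (6) at $u=\theta_0$.

Sometimes a bound $\widehat H_t$ on the constant of $\ell_t$ is announced before round $t$. In least squares, the feature norm provides one. We can then reset before playing, setting $h\leftarrow2\widehat H_t$ whenever $\widehat H_t>h$. With $h_0=0$, the same proof gives (6) over all rounds, with $H=\max_t\widehat H_t$.

**Lipschitz losses.** If the losses are $G$-Lipschitz and $\ell_t(\theta_0)\le b$ with $b>0$, then $\ell_t+b$ satisfies Assumption 1 with $H=G/\sqrt b$. Theorem 1 thus also covers the absolute loss, with regret $O((G\|u-\theta_0\|+b)\sqrt T)$ for known $G$ and $b$.

**Theorem 2 (CVaR).** *Suppose that $\ell(\cdot\,;z)$ satisfies Assumption 1 almost surely, and run Algorithm 2 with $\ell_0\ge R(\theta_0)$. Then, for every $T$ and every $u\in\mathbb R^d$,*

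$$\sqrt{\mathbb E\,R(\bar\theta_T)}\le\sqrt{R(u)}+C\sqrt{\frac{H^2\|u-\theta_0\|^2+\ell_0+\mathbb E\,B_T}{(1-\beta)T}}.\tag{7}$$

The proof is in Appendix C. Suppose the initial losses are bounded, as they are for a finite data set or for logistic regression started at zero. Then the excess risk is $O(n^{-1/2})$, and it is $O(n^{-1})$ when $R(u)=0$. For unbounded initial losses, $\mathbb E\,B_T$ grows with $T$ at a rate set by their tail.

The two extreme choices of $\beta$ give the following.

- **Expected risk.** For $\beta=0$, Algorithm 1 with $h_0=H$ can be used directly. Taking $L^2$ norms in (6) and applying Jensen's inequality gives (7) without $\ell_0$.
- **Max loss.** For $N$ equally weighted examples and $\beta=1-1/N$, the function $R$ is the maximum loss. Then (7) holds with $(1-\beta)T=T/N$, the number of passes over the data.

## 6 Lower bounds

Let $\theta_0=0$. Let $\mathcal P$ be the class of distributions over smooth losses that satisfy Assumption 1 with $H=2$ and have $\ell(0;z)\le1$.

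**Theorem 3.** *Fix $\beta\in[0,1)$ and $T$ with $n=(1-\beta)T\ge1$. Let $\hat\theta$ be any randomized estimator that observes $T$ sampled loss functions in full.*

*(a) Let $1\le d\le n$ be an integer, and put $D=d/(4\sqrt n)$. Even if the estimator knows $D$ and the optimal risk, some distribution in $\mathcal P$ on $\mathbb R^d$ has a minimizer $u$ with $\|u\|=D$ and*
$$\sqrt{\mathbb E\,R(\hat\theta)}\ge\sqrt{R(u)}+\frac{D}{32\sqrt n}.$$

*(b) Let $\kappa\ge1$ and $0<\varepsilon\le1$. Suppose that*
$$\sqrt{\mathbb E\,R(\hat\theta)}\le\sqrt{R(u)}+\frac{\kappa|u|+\varepsilon}{\sqrt n}$$
*for every one-dimensional distribution in $\mathcal P$ and every $u$. Then*
$$\kappa\ge\frac1{192}\min\Big\{\sqrt n,\sqrt{\tfrac12\log(1/\varepsilon)}\Big\}.$$

The proof is in Appendix D. For $D\ge1$, part (a) matches Theorem 2 with $\ell_0=1$ up to a constant. Part (b) shows that the initial-loss term cannot be made arbitrarily small while the constant on the distance stays bounded.

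The largest initial loss also cannot be replaced by the mean initial loss, even for expected-risk minimization. The instances in part (b) have expected loss $qR$ and mean initial loss at most $q$. Dividing such a guarantee by $\sqrt q$ would give the hypothesis of (b) on these instances, with constant $\kappa$ and $\varepsilon=O(\sqrt q)$. This is impossible as $q\to0$ and $n\to\infty$.

## 7 Conclusion and future work

For smooth nonnegative convex losses with a known smoothness constant, the step-size search can be replaced by a single run on one shared truncated model. The cost is a universal constant and a necessary initial-loss term. Given a bound on the initial objective, the same holds in expectation for CVaR at every level $\beta$.

Three questions remain open here. The first is the best constant in (6), which matters for practical use. The second is whether one copy, with $O(d)$ memory, suffices. The third is whether a high-probability version of (7) holds with no logarithm of the distance.

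## Appendix A. Proof of Lemma 1

Translate so that $\theta_0=0$. While $B=0$, every non-reset round has $\Delta=\ell$ and is not regular. Hence $L=0$ when $B$ first becomes positive. From then on, define

$$\Phi=\max_{\tau\in\mathbb R}\Big\{\tau-\sum_{j\in J}\frac{(\tau-L_j-w_j)_+^4}{4(Kw_j)^3}\Big\}.$$

The maximizer is the $\tau$ in (5). Taking $\tau=0$ shows that $\Phi\ge0$. Keeping only one term of the sum shows that
$$\Phi\le L_j+w_j+\tfrac34Kw_j\le L_j+Kw_j\qquad(j\in J).$$

Removing indices from $J$ cannot decrease $\Phi$, and reset rounds do not change it. It therefore suffices to prove that, in a regular round, $\Phi$ increases by at least as much as $L$.

**Step 1: bounds on the model.** Fix a regular round. All state variables below refer to their values at the start of the round. Put
$$\gamma^2=\sum_jp_jc_j,\qquad X=\sum_jp_j\sigma_j,\qquad\delta=\sqrt{L+\gamma^2}-\sqrt L.$$

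By convexity, $0<\ell/2<m_t(\theta_t)\le\gamma^2$. Since the round is not a reset,
$$\|v_t\|^2\le2h^2\gamma^2.\tag{8}$$

The definition of $\Delta$ gives $m_t(0)\le B$. We also have $h\|y_j\|\le\sigma_j$ and $h\|\theta_t\|\le X$. Comparing $m_t(y_j)$ with $m_t(0)$ and with $m_t(\theta_t)$ gives

$$c_j\le B+\tfrac32\gamma\sigma_j\le\sigma_j^2+\tfrac32\gamma\sigma_j,\qquad c_j\le\gamma^2+\tfrac32\gamma(\sigma_j+X).\tag{9}$$

Average the first inequality over $p$ and use $B\le X^2$. This gives $\gamma^2\le X^2+\frac32\gamma X$. From this and the definition of $\delta$,

$$\gamma\le2X,\qquad\frac{\gamma^2}{2\sqrt L+\gamma}\le\delta\le\gamma.\tag{10}$$

**Step 2: the change in the potential.** During the round, $L_j+w_j$ increases by $c_j+e_j+\sigma_j\delta$, where
$$e_j=\sigma_j\Big(\sqrt{\sigma_j^2+L_j+c_j}-\sqrt{\sigma_j^2+L_j}\Big)\le c_j/2.$$

We evaluate the new potential at the old $\tau$ and restore the old denominators. Both operations can only lower it. For $r,s\ge0$ we have
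$$r^4-(r-s)_+^4\ge\max\{0,\ 4r^3s-6r^2s^2\}.$$
Apply this with $r=p_j^{1/3}$ and $s=x_j/(Kw_j)$, for any $x_j\in[0,\ c_j+e_j+\sigma_j\delta]$. It follows that $\Phi$ increases by at least $\sum_jG_j$, where

$$G_j=(p_jx_j-E_j)_+,\qquad E_j=\frac{3p_j^{2/3}x_j^2}{2Kw_j}.\tag{11}$$

**Step 3: large scales, $\sigma_j>X/2$.** Choose $x_j=c_j+e_j+\sigma_j\delta$. Here $\gamma<4\sigma_j$, so (9) gives $c_j\le7\sigma_j^2$ and $c_j\le8.5\,\gamma\sigma_j$. Therefore
$$x_j\le\tfrac32c_j+\sigma_j\delta\le14\gamma\sigma_j,\qquad e_j\ge\frac{\sigma_jc_j}{(1+\sqrt8)\sqrt{\sigma_j^2+L_j}}\ge\frac{\sigma_j^2c_j}{4w_j}.$$

If $p_j^{1/3}\ge9x_j/(K\sigma_j^2)$, then, using $\sigma_j^2\le w_j$,
$$E_j\le\frac{p_jx_j\sigma_j^2}{6w_j}\le p_je_j+\tfrac16p_j\sigma_j\delta.$$

Otherwise,
$$E_j\le\frac{122\,x_j^4}{K^3\sigma_j^4w_j}\le\frac{122\cdot14^4}{K^3}\cdot\frac{\gamma^4}{w_j}.$$
Since $w_j\ge\sigma_j(\sqrt L+\sigma_j)\ge\sigma_j(2\sqrt L+\gamma)/4$, inequality (10) gives $\gamma^4/w_j\le16X^2\delta/\sigma_j$. The scales are dyadic, so $\sum_{\sigma_j>X/2}1/\sigma_j\le4/X$. The terms of this second kind therefore sum to at most
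$$122\cdot14^4\cdot64\,K^{-3}\delta X\le0.001\,\delta X.$$

Finally, $\sum_{\sigma_j>X/2}p_j\sigma_j\ge X/2$. Hence

$$\sum_{\sigma_j>X/2}G_j\ge\sum_{\sigma_j>X/2}p_jc_j+\Big(\frac5{12}-0.001\Big)\delta X.\tag{12}$$

**Step 4: small scales, $\sigma_j\le X/2$.** Choose $x_j=c_j$.

First consider the indices with $\sqrt L+\sigma_j<\gamma/50$. By (9), each has $c_j\le2.5\,\gamma\sigma_j\le\gamma^2/20$. If such an index exists, (10) gives $\delta\ge\gamma/1.04$, and so $\gamma^2\le2.08\,\delta X$. For these indices we use $G_j\ge0$. Relative to $\sum p_jc_j$, this loses at most $0.104\,\delta X$.

For the remaining indices, $2\sqrt L+\gamma\le52(\sqrt L+\sigma_j)$. Thus $\gamma^2/w_j\le52\,\delta/\sigma_j$. We claim that

$$p_j^{2/3}c_j^2\le5\gamma^2\sigma_j^{4/3}X^{2/3}.\tag{13}$$

If $\sigma_j\le\gamma$, then $c_j\le2.5\,\gamma\sigma_j$, and (13) follows from $\sigma_j\le X/2$. If $\sigma_j>\gamma$, then (9) and (10) give both $c_j\le2.5\,\sigma_j^2$ and $c_j\le4.25\,\gamma X$. Since $p_jc_j\le\gamma^2$,
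$$p_j^{2/3}c_j^2=(p_jc_j)^{2/3}(c_j^2)^{2/3}\le\gamma^{4/3}\big(10.625\,\sigma_j^2\gamma X\big)^{2/3},$$
which again gives (13).

It follows that $E_j\le390K^{-1}\delta\,\sigma_j^{1/3}X^{2/3}$. Since $\sum_{\sigma_j\le X/2}\sigma_j^{1/3}\le4X^{1/3}$, these terms sum to at most $0.156\,\delta X$. Therefore

$$\sum_{\sigma_j\le X/2}G_j\ge\sum_{\sigma_j\le X/2}p_jc_j-0.26\,\delta X.\tag{14}$$

Adding (12) and (14) shows that $\Phi$ increases by at least $\gamma^2$, which is the increase in $L$. ∎

## Appendix B. Proof of Theorem 1

We keep $\theta_0=0$. Write $M(u)$ for the sum of $m_t(u)$ over the regular rounds.

**Lemma 2 (One copy).** *If $j\in J$ and $h\|u\|\le\sigma_j$ at the end of round $T$, then*
$$L_j\le M(u)+5\sigma_j\sqrt L+3\sigma_j^2.$$

*Proof.* Write $\sigma=\sigma_j$. Since $h$ never decreases, $u$ belongs to every ball used by copy $j$. Projection therefore never increases the distance to $u$.

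In a regular round $t$, let $r_t$ and $r_t'$ be the values of $h^2\|y_j-u\|^2$ before and after the update. Both are at most $4\sigma^2$. Let $\gamma_t^2$ be the increase in $L$, and let $Q_t=\max\{\sigma,\sqrt L\}$ with the updated $L$. By (3) and (8),

$$m_t(y_j)-m_t(u)\le\frac{Q_t}{2\sigma}(r_t-r_t')+\frac{\sigma\gamma_t^2}{Q_t}.\tag{15}$$

This also holds when $v_t=0$. The last terms in (15) sum to at most $2\sigma\sqrt L$.

Divide the rounds into phases separated by resets. Each phase starts at $y_j=0$. Summation by parts bounds $\sum_tQ_t(r_t-r_t')$ over one phase by
$$Q_{\rm start}\,h^2\|u\|^2+4\sigma^2(Q_{\rm end}-Q_{\rm start}).$$
Between phases $h$ at least doubles, so the values $h^2\|u\|^2$ sum to at most $\frac43\sigma^2$. The first terms on the right of (15) thus sum to at most $\frac83\sigma\max\{\sigma,\sqrt L\}$. ∎

*Proof of Theorem 1.* If $B=0$ at the end, then $\ell_t(\theta_t)=0$ for all $t\in I$, and there is nothing to prove.

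Otherwise, choose the smallest $j$ with $\sigma_j\ge\max\{\sqrt B,h\|u\|\}$, and write $\sigma=\sigma_j$. Then $j\in J$ and $\sigma\le2\max\{\sqrt B,h\|u\|\}$. If $L\le L_j$, apply Lemma 2. If $L>L_j$, apply Lemma 1 with $\sqrt{L_j}\le\sqrt L$, and then Lemma 2. In both cases,
$$L\le M(u)+(2K+5)\sigma\sqrt L+(K+3)\sigma^2.$$
Solving this quadratic inequality gives

$$\sqrt L\le\sqrt{M(u)}+3K\sigma.\tag{16}$$

By convexity and nonnegativity, $m_t(u)\le\ell_t(u)$ and $B\le B_T$. We also have $h\le2H$.

In a regular round, $\ell_t(\theta_t)=m_t(\theta_t)+\Delta\le\gamma_t^2+\Delta$. In every other round of $I$, we have $\ell_t(\theta_t)\le2\Delta$. The values of $\Delta$ sum to $B$, so
$$\sum_{t\in I}\ell_t(\theta_t)\le L+2B.$$
Together with (16), this proves (6).

At each reset after the first, the ratio $\|v_t\|/\sqrt{\ell_t(\theta_t)}$ is more than twice its value at the previous reset. It never exceeds $H$, which gives the stated count. If $h_0=H$, the reset condition never holds. ∎

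**Number of copies.** At round $t$, inequality (16) with $u=0$ gives $L=O(tB)$.

Every copy with $\sigma_j^2\ge2tB+2L$ has always used the step size $h^{-2}$. Inequality (3) with $u=0$, together with (8), bounds its unprojected iterates by $h^2\|y_j\|^2\le2tB+2L$. Its projection has therefore never been active. All these copies have the same $y_j$ and $L_j$, and can be stored once.

For $i=\min J$, Lemma 2 and $p_i\le1$ give $\tau\le L_i+(K+1)w_i=O(tB)$. A positive weight requires $\sigma_j^2<\tau$. Since $\sigma_j^2\ge B$ on $J$, only $O(\log(t+1))$ copies are distinct or have positive weight.

## Appendix C. Proof of Theorem 2

Put $W=\sum_{t\le T}(a_t-q)\alpha_t$. The next lemma is a standard bound for entropic dual averaging, and we include its proof.

**Lemma 3 (The threshold).** *For every $\alpha\in[0,A]$,*
$$\alpha Z_T\le W+3\sqrt{A(A+Y_T)}.$$

*Proof.* On $[0,A]$, let $\psi(\alpha)=\alpha\log(\alpha/A)-\alpha+A$. This function takes values in $[0,A]$. Define
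$$\Psi(Z,\eta)=\max_{\alpha\in[0,A]}\{\alpha Z-\psi(\alpha)/\eta\}.$$
Then $\Psi(0,\eta)=0$, and $\Psi$ is nondecreasing in $\eta$.

The derivative $\partial_Z\Psi=A\min\{1,e^{\eta Z}\}$ has a nondecreasing, $\eta$-Lipschitz logarithm. With $x=a_t-q$ we have $|\eta_tx|\le1$, so
$$\Psi(Z_t,\eta_t)-\Psi(Z_{t-1},\eta_t)\le\alpha_t\frac{e^{\eta_tx}-1}{\eta_t}\le\alpha_tx+\eta_t\alpha_tx^2.$$

The rates $\eta_t$ are nonincreasing, so summing gives
$$\alpha Z_T-\frac A{\eta_T}\le W+\sum_t\eta_t(Y_t-Y_{t-1}).$$
Since $Y_t\le A+Y_{t-1}$, the last sum is at most $2\sqrt{AY_T}$. Also $A/\eta_T\le\sqrt{A(A+Y_T)}$. ∎

*Proof of Theorem 2.* We may assume $R(u)\le R(\theta_0)$, since otherwise the bound at $\theta_0$ implies the bound at $u$. Let $\alpha_u\in[0,A/2]$ attain the minimum in (1) at $u$. Define
$$V=\sum_ta_t\ell_t(\theta_t),\qquad F=\sum_t\big[q\alpha_t+(\ell_t(\theta_t)-\alpha_t)_+\big],$$
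$$F_u=\sum_t\big[q\alpha_u+(\ell_t(u)-\alpha_u)_+\big].$$

From the definition of $a_t$,
$$F=V-W\ge0,\qquad Y_T\le\sum_t(a_t+q)\alpha_t\le V+F,\qquad\sum_ta_t\ell_t(u)\le F_u+\alpha_uZ_T.$$

Let $s=H\|u-\theta_0\|+\sqrt{B_T}+\sqrt A$, and let $\mathcal E=Cs\,(s+\sqrt{V+F})$ with $C$ large enough. Apply Theorem 1 to the rounds with $a_t=1$, among which there are no resets. Together with Lemma 3, it gives

$$V\le F_u+\alpha_uZ_T+\mathcal E,\qquad\alpha Z_T\le W+\mathcal E\quad(0\le\alpha\le A).\tag{17}$$

Taking $\alpha=\alpha_u$ in (17) gives $F\le F_u+2\mathcal E$. Taking $\alpha=2\alpha_u$ and using $W\le V$ gives $V\le2F_u+3\mathcal E$.

Thus $V+F\le3F_u+5\mathcal E$, which implies $\sqrt{V+F}\le C(\sqrt{F_u}+s)$. Substituting this into $F\le F_u+2\mathcal E$, we obtain on every sample path
$$\sqrt F\le\sqrt{F_u}+Cs.$$

Minkowski's inequality gives $\sqrt{\mathbb EF}\le\sqrt{\mathbb EF_u}+C\sqrt{\mathbb Es^2}$, and $\mathbb EF_u=nR(u)$. The pair $(\theta_t,\alpha_t)$ is independent of $z_t$. By (1) and the convexity of $R$,
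$$\mathbb EF\ge q\sum_t\mathbb E\,R(\theta_t)\ge n\,\mathbb E\,R(\bar\theta_T).$$
Dividing by $\sqrt n$ proves (7). ∎

## Appendix D. Proof of Theorem 3

In both constructions, the sampled loss is identically zero with probability $1-q$. The minimum in (1) is then attained at $\alpha=0$. Hence $R$ equals the expected loss conditional on the remaining event, which has probability $q$.

**Part (a).** We use the usual hypercube argument for least squares. Let $\mu=\frac14\sqrt{d/n}$ and $\xi\in\{-1,1\}^d$. With probability $q$, draw $i$ uniformly from $\{1,\dots,d\}$, draw $y\in\{-1,1\}$ with mean $\mu\xi_i$, and use the loss $(\theta_i-y)^2$. Then
$$R(\theta)=1-\mu^2+\tfrac1d\|\theta-\mu\xi\|^2.$$
The minimizer $u=\mu\xi$ has norm $D$. Neither $D$ nor $R(u)$ depends on $\xi$.

Flipping one coordinate of $\xi$ changes the law of the $T$ samples by a Kullback–Leibler divergence of
$$\frac nd\,\mu\log\frac{1+\mu}{1-\mu}\le\frac nd\cdot\frac83\mu^2=\frac16.$$
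By Pinsker's inequality, the total variation distance is below $1/2$. For uniformly random $\xi$, each event $\hat\theta_i\xi_i\le0$ therefore has probability at least $1/4$.

It follows that some $\xi$ has $\mathbb E\,R(\hat\theta)\ge R(u)+\mu^2/4$. The right side is at most $1$, so
$$\sqrt{\mathbb E\,R(\hat\theta)}\ge\sqrt{R(u)}+\frac{\mu^2}8=\sqrt{R(u)}+\frac D{32\sqrt n}.$$

**Part (b).** We adapt the asymmetric testing argument of Carmon and Hinder (2024) to smooth losses. We may assume $\kappa\le\sqrt n/192$. Put $\nu=48\kappa/\sqrt n\le1/4$, and define
$$\varphi(x)=\begin{cases}x_+^2/4,&x\le1,\\ x/2-1/4,&x\ge1.\end{cases}$$

With probability $q$, use the loss $\varphi(2+\zeta\theta)+\nu\theta^2$, where $\zeta\in\{-1,1\}$. Its value at zero is $3/4$. Since $|\varphi'|\le\sqrt\varphi$, the Cauchy–Schwarz inequality gives Assumption 1 with $H=\sqrt{1+4\nu}\le2$.

Let $\zeta$ have mean $0$ under $P_0$ and mean $-4\nu$ under $P_1$. We have $\varphi(2+\zeta\theta)\ge3/4+\zeta\theta/2$, with equality for $|\theta|\le1$. The two risks therefore satisfy
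$$R_0(\theta)\ge R_0(0)+\nu\theta^2,\qquad R_1(\theta)\ge R_1(1)+\nu(\theta-1)^2.$$

Squaring the assumed guarantee bounds the expected excess risk by $3\varepsilon/\sqrt n$ under $P_0$, and by $6\kappa/\sqrt n$ under $P_1$. Markov's inequality then gives
$$P_0(\hat\theta\ge\tfrac12)\le\varepsilon/4,\qquad P_1(\hat\theta\ge\tfrac12)\ge\tfrac12.$$

By data processing,
$$\tfrac12\log\frac1\varepsilon=\tfrac12\log\frac4\varepsilon-\log2\le\mathrm{KL}\big(P_1^{\otimes T}\,\|\,P_0^{\otimes T}\big)\le n(4\nu)^2=(192\kappa)^2.$$
This proves the claim. ∎
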